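# HOW MANY HYPERPARAMETERS CAN THE EVIDENCE PROCEDURE SET?

Claude

*Autonomous unpublished manuscript*

### A critical dimension for prediction in smooth hierarchical models

## Abstract

The evidence procedure maximizes over hyperparameters where hierarchical Bayes integrates. We ask when the two come to agree, in total variation, about the next observation, for data drawn from the hierarchical model. The $d$ hyperparameters range over a cube. We assume that a moment of the evidence's score, of order greater than $d$ and at least 2, grows no faster than it would for independent data. The prior, the likelihood and the dependence among observations are otherwise arbitrary.

For $d\le2$ the expected error, averaged over sample sizes, always tends to zero, whether or not the evidence is peaked. For each $d\ge3$ we construct an infinite-dimensional model in which, with probability near one, the error is near one at every large sample size $n$. This happens although the hyperparameters' posterior is asymptotically a narrow gaussian and its maximizer is consistent. For $d\ge3$ a peak of width $o(n^{1/d-1/2})$ restores agreement on average, and this exponent is sharp. Under an added condition on second derivatives, a positive non-increasing sequence $\epsilon_n$ is an eventual lower bound on the mean squared error of some model, up to a constant, if and only if $\sum\epsilon_nn^{-d/2}<\infty$.

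> "A drunk man will find his way home, but a drunk bird may get lost forever."
> (attributed to S. Kakutani)

## 1 Introduction

The evidence procedure, also called ML-II or empirical Bayes, is usually defended by saying that a sharply peaked evidence can be treated as a delta function. Wolpert and Strauss [15] showed that this defense fails for the full posterior. They also argued that low-dimensional quantities can come out right, at least when the model factors over coordinates. MacKay [8] held that predictions are what should be compared.

This leaves a basic question. In a general hierarchical model, does the evidence procedure eventually predict the next observation as Bayes does? And is a peaked evidence what decides the matter?

We show that the guarantee depends on the number $d$ of hyperparameters. All our results concern hyperparameters in a cube, data drawn from the model, and the smoothness conditions of section 2.

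* For $d\le2$ the expected error, averaged over sample sizes, tends to zero. This holds simultaneously for all hyperparameter values whose evidence is not negligible (Theorem 2).
* For $d\ge3$ the procedure can fail at all large sample sizes, even with a peaked evidence (Theorem 1). The critical width of the peak is $n^{1/d-1/2}$ (Theorem 1 and Corollary 1).
* Under a condition on second derivatives, a series test determines which monotone error rates are possible (Theorem 3).
* For a signal observed in gaussian white noise, averaging over sample sizes is unnecessary when $d=1$, given fourth moments. It can be necessary when $d=2$ (Theorem 4).

Earlier comparisons restrict the model for the underlying parameter. Kass and Steffey [7] treat conditionally independent models, and Scott and Berger [14] find discrepancies in variable selection. Petrone, Rousseau and Scricciolo [9] prove weak merging under a uniform bound on likelihood ratios, and strong merging in parametric models. Their example of inconsistency lets the prior collapse to point masses over a noncompact hyperparameter set. Rizzelli, Rousseau and Petrone [12] refine the parametric theory, including for predictions. Rousseau and Szabó [13] match nonparametric contraction rates under prior mass and testing conditions. We need no identifiability, entropy, testing or prior mass condition.

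Guarantees of this generality are classical for Bayes itself [1, 3]. For a maximizing rule, the closest work we know is that of Poland and Hutter [11]. They treat a countable class of arbitrary processes, and bound the total squared prediction error by a constant over the prior weight of the truth. With a continuous hyperparameter that weight is zero. To our knowledge the critical dimension, the critical width and the series test are new.

Section 2 sets up the problem and section 3 gives the example. Sections 4 and 5 prove the general bounds, and section 6 treats variations.

## 2 What should the evidence procedure reproduce?

The hyperparameter $\gamma$ lies in $\Gamma=[0,1]^d$ and has a continuous positive prior density $P(\gamma)$. A value $\gamma^\circ$ is drawn from it, then a parameter $f$ from $P(f\mid\gamma^\circ)$, then observations $X_1,X_2,\dots$ in standard Borel spaces. The likelihood may involve $\gamma^\circ$ too. $P$ and $E$ refer to this joint law. The letters $c,C$ denote positive constants that may change from line to line.

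Write $D_n=(X_1,\dots,X_n)$. The evidence is the density $P(D_n\mid\gamma)$, and its normalized form is

$$M_n(\gamma)=\frac{P(D_n\mid\gamma)}{P(D_n)}=\frac{P(\gamma\mid D_n)}{P(\gamma)},\qquad M_0=1.$$

The error incurred by fixing the hyperparameter at $\gamma$ is

$$\Delta_n(\gamma)=\sup_A\big|P(X_{n+1}\in A\mid\gamma,D_n)-P(X_{n+1}\in A\mid D_n)\big|.$$

As [15] stresses, it is ambiguous which peak the procedure should use. So fix any continuous weight $\omega$ with $1\le\omega\le\kappa$, and let $\gamma_n$ be a measurable maximizer of $\omega M_n$. After rescaling $\omega$, this covers the peaks of both $P(D_n\mid\gamma)$ and $P(\gamma\mid D_n)$, in any smooth nonsingular coordinates. The procedure's error is $\Delta_n=\Delta_n(\gamma_n)$. Since $M_n$ has prior average one, $M_n(\gamma_n)\ge1/\kappa$.

We use two smoothness conditions. In both, $p>d$, $p\ge2$ and $K\ge1$ are constants.

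**Condition A.** For each $n\ge1$ the evidence is almost surely positive, continuous and weakly differentiable in $\gamma$, and
$$E|\nabla\log P(D_n\mid\gamma^\circ)|^p\le(Kn)^{p/2}.$$

**Condition B.** There is a latent variable $z$, independent of $\gamma^\circ$, such that $L_n(\gamma)=\log P(D_n\mid\gamma,z)$ is $C^2$ on $\Gamma$ and
$$E|\nabla L_n(\gamma^\circ)|^p\le(Kn)^{p/2}\ \text{ for all }n,\qquad EK_*^{p/2}<\infty,\quad\text{where }K_*=\sup_{n,\gamma}\frac{\|\nabla^2L_n(\gamma)\|}{n}.$$

We will repeatedly use Morrey's inequality. If $s>d$, and $g$ is continuous and weakly differentiable on a cube $Q$ of side $\rho$, then

$$\sup_Q|g|^s\le C\Big(\rho^{-d}\int_Q|g|^s+\rho^{s-d}\int_Q|\nabla g|^s\Big),\tag{1}$$

with $C$ depending only on $s$ and $d$. For $\rho\le1$, each point of $\Gamma$ lies in such a cube inside $\Gamma$. (Controlling a likelihood through its $s$-th root, with $s>d$, goes back to [6].)

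The gradient bound in B already implies A. Indeed, (1) applied to $e^{L_n/p}$ shows that $\sup_\gamma P(D_n\mid\gamma,z)$ is integrable over $z$ and $D_n$, so the evidence is continuous. By Fubini's theorem its score is the conditional expectation of $\nabla L_n$, and Jensen's inequality applies.

If the $X_i$ are i.i.d. given $(\gamma^\circ,z)$, it is enough to check B for one observation, with $p>\max(d,2)$. The Marcinkiewicz–Zygmund inequality and Doob's maximal inequality for averages then give the rest. For example, take gaussian or logistic regression with i.i.d. inputs $x$ and $f=\sum_i\gamma_iz_i$. Condition B holds for any random functions $z_i$ with $E|z_i(x)|^p<\infty$, whether they are gaussian processes, random networks or anything else.

Under A, applying (1) to $M_n^{1/p}$ gives $E\sup M_n\le C(Kn)^{d/2}$ for $n\ge1$. By continuity, the martingale identity $E[M_{n+1}(\gamma)\mid D_n]=M_n(\gamma)$ therefore holds for all $\gamma$ at once. The ratio of the two predictive densities at $X_{n+1}$ is $\lambda=M_{n+1}(\gamma)/M_n(\gamma)$, so

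$$E[\lambda\mid D_n]=1,\qquad E[(\lambda-1)_+\mid D_n]=E[(1-\lambda)_+\mid D_n]=\Delta_n(\gamma).\tag{2}$$

There is an intuitive argument in the procedure's favor. By Pinsker's inequality and the chain rule, as in [1],
$$\sum_{n<N}E\Delta_n(\gamma^\circ)^2\le\tfrac12E\log M_N(\gamma^\circ)=O(\log N).$$
So a typical draw from $P(\gamma\mid D_n)$ predicts well, for any $d$.

There is also an intuitive argument against it, because a maximizer need not be typical. After $n$ observations the evidence can resolve cells of volume $n^{-d/2}$. A cell that predicts badly is soon discredited, but another may take its place at the top. To be wrong forever, the procedure must use up about one cell per observation. There is room for that exactly when $\sum n^{-d/2}<\infty$, which is also the criterion for a random walk to be transient. The theorems below confirm this heuristic.

## 3 The point source case

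We consider an image that may or may not contain one point source. As in the inconsistency examples of [2, 5], there are exponentially many alternatives that can fit the noise. Their total contribution to the evidence is a random energy model [4]. Here, though, the model is correctly specified and Bayes reaches the right conclusion.

Pixels $j=1,2,\dots$ take values in $\mathbb R^{d+1}$. The hyperparameter sets the source's color,
$$u(\gamma)=(\gamma,1)/\sqrt{1+|\gamma|^2}.$$
This map into the unit sphere is smooth, 1-Lipschitz and bi-Lipschitz on $\Gamma$. With probability $w_0>0$ all these pixels are zero, and we call the image *blank*. With probability $w_j$, pixel $j$ equals $b\,u(\gamma)$ and the others are zero. The brightness $b\ge1$ is known.

The pixels come in groups. Group $m$ has $\lceil e^{mb^2/2}\rceil$ pixels, which share a probability $v_m$ equally. We require $v_m\ge cm^{-2}$ and $\sum v_m=1-w_0$.

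To make the evidence peaked we can add a background, which is present whether or not the image is blank. For $0<\theta<1/2$ it consists of further pixels $a_l(\gamma+\xi_l)\in\mathbb R^d$, $l\ge1$. Here $a_l=l^{-1/(4\theta)}$ and the $\xi_l$ are independent standard gaussians. We write $\theta=0$ for no background.

Each $X_i$ is the whole image plus independent standard gaussian noise in every coordinate. Let $z$ consist of the $\xi_l$ and the position of the source, if any. Then $\nabla L_1(\gamma^\circ)$ is conditionally gaussian with bounded variance. Also $\|\nabla^2L_1\|\le C(1+|X_{1j}|)$ when the source is at $j$, and $\|\nabla^2L_1\|\le C$ when there is none. So B holds.

Put $\sigma=b\sqrt n$ and $G_j=n^{-1/2}\sum_{i\le n}X_{ij}$. The evidence is proportional to $\beta_n(\gamma)Z_n(\gamma)$, where

$$Z_n=w_0+\sum_jT_j,\qquad T_j(\gamma)=w_je^{\sigma u(\gamma)\cdot G_j-\sigma^2/2},\qquad\beta_n(\gamma)=e^{-|\gamma-\bar\gamma_n|^2/(2\delta_n^2)}.$$

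Here $\delta_n^{-2}=\sum_la_l^2/(a_l^2+1/n)\asymp n^{2\theta}$, and $\bar\gamma_n$ is the weighted least squares estimate from the background. Its error $\bar\gamma_n-\gamma^\circ$ has law $N(0,\delta_n^2I)$, so it is almost surely $O(\delta_n\sqrt{\log n})$. For $\theta=0$ put $\beta_n=1$.

Given a blank image, the $G_j$ are independent standard gaussians, independent of the background. The procedure's behavior is governed by

$$\mu_n=n^{(d-1)/2-\theta d}\sum_{n-\sqrt n\le m\le n}v_m .$$

**Lemma 1:** Let $0<\epsilon<1$, and let $b$ be large enough in terms of $\epsilon$ and $d$. Given a blank image, the following hold.

(i) If $\mu_n/\log n\to\infty$ along a sequence of sample sizes, then almost surely $\Delta_n\ge1-\epsilon$ for all large $n$ in that sequence.

(ii) If $\theta=0$, then for all large $n$ the probability that $\Delta_n\ge1-\epsilon$ is at least $c\min(1,\mu_n)$.

**Proof:** Throughout, $n$ is large and the data come from a blank image. Put $k=8d+8$ and $H=48\kappa/\epsilon$. Choose $b$ so that $(k+1)\Phi(-b/2)\le\epsilon/4$, where $\Phi$ is the normal distribution function.

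*Step 1: few pixels matter.* We claim that with probability $1-O(n^{-2})$,

$$Z_n(\gamma)\le6+(\text{the sum of the }k\text{ largest }T_j(\gamma))\quad\text{for every }\gamma.\tag{3}$$

Fix $\gamma$. The variable $\log(T_j/w_j)$ has law $N(-\sigma^2/2,\sigma^2)$, whose density at $y$ is at most $e^{-y}/\sigma$. So $T_j>x$ with probability at most $w_j/(\sigma x)$. The expected number of terms above $n^{-1/4}$ is thus at most $n^{-1/4}$. By independence, there are $k$ or more of them with probability at most $n^{-k/4}=n^{-2d-2}$.

Let $S$ be the sum of the remaining terms. Since $\sum ET_j\le1$ and $e^x\le1+(e-1)x$ on $[0,1]$, we have $Ee^{n^{1/4}S}\le e^{(e-1)n^{1/4}}$. So $S>2$ with probability at most $e^{-(3-e)n^{1/4}}$.

Take a union bound over a grid of $O(n^{2d})$ points that comes within $n^{-2}$ of every $\gamma$. If $|G_j|\le n$, then $T_j(\gamma)$ is at most twice its value at the nearest grid point. The terms with $|G_j|>n$ total at most $\sum_jw_je^{\sigma|G_j|}1\{|G_j|>n\}$. This sum has mean below $e^{-n}$, so it exceeds 1 with probability below $e^{-n}$. Adding $w_0\le1$ gives (3).

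*Step 2: ghosts.* Let $S_n=\Gamma$ if $\theta=0$. Otherwise let $S_n$ be the ball of radius $\delta_n$ about $\bar\gamma_n$, which almost surely lies in $\Gamma$ for large $n$. Condition on background data for which it does. Call a pixel $j$, in a group with $n-\sqrt n\le m\le n$, a *ghost* if

$$G_j/|G_j|\in u(S_n)\qquad\text{and}\qquad H\le w_je^{\sigma|G_j|-\sigma^2/2}\le2H.$$

The two events are independent, and the first has probability at least $cn^{-\theta d}$. The second says that $\tau\le|G_j|\le\tau+(\log2)/\sigma$, where $\sigma\tau=\sigma^2/2+\log(H/w_j)$.

For these groups $\log(1/w_j)=\sigma^2/2+O(\sqrt n)$, so $\tau=\sigma+O(1)$. Consequently
$$\tau^2/2=(\tau-\sigma)^2/2+\log(H/w_j)=\log(1/w_j)+O(1).$$
The density of $|G_j|$ is proportional to $x^de^{-x^2/2}$, so the second event has probability at least $c\sigma^{d-1}w_j$. The expected number of ghosts therefore satisfies $\Lambda_n\ge c\mu_n$. There is no ghost with probability at most $e^{-\Lambda_n}$.

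*Step 3: a ghost misleads the procedure.* Suppose that (3) holds and $j$ is a ghost. At the point $\gamma'\in S_n$ with $u(\gamma')=G_j/|G_j|$ we have $\beta_nZ_n\ge H/2$. Hence $Z_n(\gamma_n)\ge H/(2\kappa)$.

The procedure gives probability $T_i(\gamma_n)/Z_n(\gamma_n)$ to a source at pixel $i$. By (3), it gives probability at least $1-12\kappa/H=1-\epsilon/4$ to a source in one of $k$ particular pixels.

Let $A$ be the event that $u(\gamma_n)\cdot X_{n+1,i}>b/2$ for at least one of these pixels. The procedure gives $A$ probability at least $1-\epsilon/4-\Phi(-b/2)$. Bayes gives it at most $P(\text{source}\mid D_n)+k\Phi(-b/2)$. Thus

$$\Delta_n\ge1-\epsilon/2-P(\text{source}\mid D_n).\tag{4}$$

The infinite data sequence determines every pixel. So $P(\text{source}\mid D_n)\to0$ almost surely, by Lévy's zero-one law. Part (i) now follows from the Borel–Cantelli lemma.

*Step 4: rare ghosts.* For (ii) we must check that a ghost seldom misleads Bayes as well. With $\theta=0$,
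$$P(\text{source}\mid D_n)=\frac{Y_n}{w_0+Y_n},\qquad Y_n=\sum_j\int T_j(\gamma)P(\gamma)\,d\gamma,$$
so $Y_n\to0$ almost surely. A ghost's own contribution to $Y_n$ is at most
$$2H\int e^{-\sigma|G_j|\,|u(\gamma)-u(\gamma')|^2/2}P(\gamma)\,d\gamma\le Cn^{-d/2}.$$

Put $\eta=\epsilon w_0/4$. If $j$ is a ghost and $Y_n>2\eta$, the other pixels contribute more than $\eta$. That last event is independent of $G_j$. So the probability that there is a ghost and $Y_n>2\eta$ is at most $\min(1,\Lambda_n)$ times the probability that $Y_n>\eta$. This is $o(\min(1,\Lambda_n))$.

The probability that (3) fails is also $o(\min(1,\Lambda_n))$, because $\mu_n\ge cn^{-3/2}$. A ghost exists with probability at least $\frac12\min(1,\Lambda_n)$, so (4) gives (ii). QED.

**Theorem 1:** Let $d\ge3$, $0<\epsilon<1$ and $0<\theta<1/2-1/d$. There is a model satisfying B, with observations i.i.d. given $f$, in which the following hold together with probability at least $1-\epsilon$.

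(a) The total variation distance from $P(\gamma\mid D_n)$ to a gaussian of width $\delta_n\asymp n^{-\theta}$ tends to zero.

(b) $|\gamma_n-\gamma^\circ|=O(n^{-\theta}\sqrt{\log n})$.

(c) $\Delta_n\ge1-\epsilon$ for all sufficiently large $n$.

**Proof:** Choose $0<\eta<\min(1,\,d/2-1-\theta d)$. Take $b$ as in Lemma 1, and $v_m\propto m^{-1-\eta}$ with $w_0=1-\epsilon$. We show that all three statements hold almost surely given a blank image.

We have $\mu_n\asymp n^{d/2-1-\theta d-\eta}$, so Lemma 1 gives (c).

The density $P(\gamma\mid D_n)$ is a mixture in which the normalized version of $P(\gamma)\beta_n(\gamma)$ has weight $P(\text{blank}\mid D_n)\to1$. Since $\bar\gamma_n$ tends to an interior point and $P(\gamma)$ is continuous and positive, (a) follows.

Finally, $\sup Z_n$ has mean at most $1+Ee^{\sigma|G_1|-\sigma^2/2}\le Cn^{d/2}$. So eventually $\sup Z_n\le n^{d/2+2}$. Comparing $\gamma_n$ with $\bar\gamma_n$ gives $\kappa\beta_n(\gamma_n)n^{d/2+2}\ge w_0$, which yields (b). QED.

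The procedure thus keeps reporting a source that Bayes correctly rules out. It does so from thin spikes in the evidence, which carry almost no posterior mass.

## 4 Using values other than the peak

We now show that such persistent failure is impossible for $d\le2$. In practice one finds local or approximate maxima, so we bound the error for all reasonable choices of $\gamma$ at once. For $r>0$ put

$$\Delta_{n,r}=\sup\{\Delta_n(\gamma):M_n(\gamma)\ge r\},$$

with the empty supremum equal to zero. Then $\Delta_n\le\Delta_{n,1/\kappa}$.

**Theorem 2:** Under A, for all $r>0$ and $N\ge1$,
$$\sum_{n<N}E\,\Delta_{n,r}^{\,p}\le\frac{C\,(KN)^{d/2}}{r},$$
where $C$ depends only on $d$, $p$ and $\min P(\gamma)$. For a fixed model and fixed $r$, the left side is $o(N^{d/2})$.

**Proof:** Put $U_n=M_n+r$, $q_n=\log U_n$ and $h_n=q_{n+1}-q_n$. We bound the error by $\sup|h_n|$, and then bound each term in Morrey's inequality by a telescoping difference.

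If $M_n(\gamma)\ge r$, then $M_n/U_n\ge1/2$ and
$$-h_n\ge1-U_{n+1}/U_n=(M_n/U_n)(1-\lambda).$$
So $|h_n(\gamma)|\ge(1-\lambda)_+/2$. By (2) and Jensen's inequality,

$$E\Delta_{n,r}^{\,p}\le2^pE\sup_\Gamma|h_n|^p.\tag{5}$$

*The size of $h_n$.* Because $p\ge2$, for all $x>0$ we have
$$|\log x|^p\le C\max(1,x^{-1/2})(\sqrt x-1)^2.$$
Take $x=U_{n+1}/U_n$, which has conditional mean one and is at least $r/U_n$. Then
$$E[|h_n|^p\mid D_n]\le C\sqrt{U_n/r}\,\big(1-E[\sqrt x\mid D_n]\big).$$
Therefore

$$E\int|h_n|^p\,d\gamma\le C(J_n-J_{n+1}),\qquad J_n=r^{-1/2}E\int\sqrt{U_n}\,d\gamma.\tag{6}$$

The sequence $J_n$ decreases from $J_0\le1+1/(2r)$ to a limit $J_\infty\ge1$.

*The gradient of $h_n$.* Define
$$I_n=E\int U_n|\nabla q_n|^p\,d\gamma.$$
Since $U_n\ge M_n$, Condition A gives $I_n\le E\int M_n|\nabla\log M_n|^p\,d\gamma\le C(Kn)^{p/2}$. It also makes $\nabla M_n$ integrable. Integrating the martingale identity against derivatives of test functions shows that $E[\nabla M_{n+1}\mid D_n]=\nabla M_n$ for almost every $\gamma$. Hence
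$$E[U_{n+1}\nabla h_n\mid D_n]=\nabla M_n-U_n\nabla q_n=0.$$

We now use uniform convexity, in the manner of [10]. For $p\ge2$ and vectors $x,y$,
$$|y|^p\ge|x|^p+p|x|^{p-2}x\cdot(y-x)+c|y-x|^p.$$
Take $x=\nabla q_n$ and $y=\nabla q_{n+1}$, multiply by $U_{n+1}$, and integrate. The middle term is integrable by Hölder's inequality and has mean zero. Since $U_{n+1}\ge r$,

$$E\int|\nabla h_n|^p\,d\gamma\le C(I_{n+1}-I_n)/r.\tag{7}$$

*Combining the bounds.* By (1), (5), (6) and (7), for any $0<\rho\le1$,

$$E\Delta_{n,r}^{\,p}\le C\Big[\rho^{-d}(J_n-J_{n+1})+\rho^{p-d}\,\frac{I_{n+1}-I_n}{r}\Big].\tag{8}$$

Take $\rho=\eta/\sqrt{KN}$ with $0<\eta\le1$, and sum:
$$\sum_{m\le n<N}E\Delta_{n,r}^{\,p}\le C(KN)^{d/2}\big[\eta^{-d}(J_m-J_\infty)+\eta^{p-d}/r\big].$$

The choice $m=0$, $\eta=1$ gives the first claim. For the second, note that the omitted terms total at most $m$. Divide by $N^{d/2}$, and let $N\to\infty$, then $m\to\infty$, then $\eta\to0$. QED.

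**Corollary 1:** Assume A.

(i) If $d\le2$, then $N^{-1}\sum_{n<N}E\Delta_{n,r}\to0$ for every $r>0$. In particular $N^{-1}\sum_{n<N}E\Delta_n\to0$.

(ii) Let $d\ge3$, and let $\delta_n=o(n^{1/d-1/2})$ be a deterministic sequence. Suppose that, with probability tending to one, some ball of radius $\delta_n$ holds at least half the mass of $P(\gamma\mid D_n)$. Then $N^{-1}\sum_{n<N}E\Delta_n\to0$.

**Proof:** Part (i) follows from Theorem 2 and Jensen's inequality.

In (ii), such a ball forces $M_n(\gamma_n)\ge c\delta_n^{-d}$. So for any fixed $a$, we have $M_n(\gamma_n)\ge an^{d/2-1}$ with probability tending to one. Apply Theorem 2 with $r=a(N/2)^{d/2-1}$. The average of $E\Delta_n^p$ over $N/2\le n<N$ is then at most $C/a+o(1)$. As $a$ is arbitrary, these averages tend to zero, and hence so do the averages over $n<N$. QED.

Together with Theorem 1, this shows that *the averaged error vanishes in every model satisfying A if and only if $d\le2$*.

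It also shows that the exponent in (ii) cannot be improved. In the model of Theorem 1, $P(|\gamma^\circ-\bar\gamma_n|>\delta_n\log n)\to0$. So the posterior concentrates on a ball of radius $O(n^{-\theta}\log n)$, and $\theta$ can be as close to $1/2-1/d$ as we like. With three hyperparameters the critical width is $n^{-1/6}$.

## 5 Sharp bounds on the error at the peak

For the exact maximizer, the series of section 2 describes the possible error rates.

**Theorem 3:** (i) Under B, for every $d$,
$$\sum_{n\ge1}n^{-d/2}\,E\Delta_n^2<\infty.$$
Consequently $\sum_{n\le N}\Delta_n^2=o(N^{d/2})$ almost surely.

(ii) Conversely, let $\epsilon_n>0$ be non-increasing, with $\sum\epsilon_nn^{-d/2}<\infty$. Then some model satisfying B, with observations i.i.d. given $f$, has $E\Delta_n^2\ge c\,\epsilon_n$ for all large $n$.

**Proof:** For (ii), use Lemma 1(ii) with $\epsilon=1/2$, $\theta=0$, $w_0=1/2$ and $v_m\propto\epsilon_mm^{-d/2}+m^{-2}$. Since $v_m$ is decreasing, $\mu_n\ge cn^{d/2}v_n\ge c\epsilon_n$.

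For (i), let $R_n=\max\omega M_n\ge1$ be the height of the peak.

*Step 1: errors raise the peak.* This step adapts the idea in [11] of telescoping the maximized likelihood. For $r\ge1$ put $\phi_r(x)=(x-r)_+^2/x$. This function is non-negative, convex, non-decreasing and at most $x$. For $x\ge r$ and $\lambda>0$,
$$\phi_r(x\lambda)-\phi_r(x)-\phi_r'(x)\,x(\lambda-1)\ge\frac{r^2}{x}\,\frac{(\lambda-1)_+^2}{\lambda}.$$
There is equality for $\lambda\ge1$, and convexity covers $\lambda<1$.

Take $\lambda=M_{n+1}(\gamma_n)/M_n(\gamma_n)$, so that $R_{n+1}\ge R_n\lambda$. By (2) and the Cauchy–Schwarz inequality, $E[(\lambda-1)_+^2/\lambda\mid D_n]\ge\Delta_n^2$. Since $\phi_r(R_n)=0$ when $R_n<r$, in all cases

$$E[\phi_r(R_{n+1})-\phi_r(R_n)\mid D_n]\ge\frac r2\,\Delta_n^2\,1\{r\le R_n<2r\}.\tag{9}$$

Call $\{n:2^{k-1}\le n<2^k\}$ block $k$. Let $V_{k,r}$ be the event that $r\le R_n<2r$ for some $n$ in block $k$. Summing (9) from the first such $n$ to the end of the block gives

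$$\sum_{n\in\text{block }k}E[\Delta_n^2;\,r\le R_n<2r]\le\frac2r\,E[R_{2^k};V_{k,r}].\tag{10}$$

*Step 2: a high peak carries posterior mass.* Let $B_n=\{\gamma\in\Gamma:|\gamma-\gamma_n|_\infty\le n^{-1/2}\}$. Fix $s$ with $d<s<p$, and put
$$W=(1+K_*)^{d/2},\qquad W_n=\big(1+n^{-s/2}|\nabla L_n(\gamma^\circ)|^s\big)\,1\{\mathrm{dist}(\gamma^\circ,\partial\Gamma)\le2n^{-1/2}\}.$$
We claim that

$$R_n\le Cn^{d/2}\,E\big[(W+W_n)\,1\{\gamma^\circ\in B_n\}\mid D_n\big].\tag{11}$$

Fix $z$ and $D_n$, and let $K_n=\sup_\gamma\|\nabla^2L_n\|/n\le K_*$. Suppose first that $\gamma_n$ is at least $n^{-1/2}$ from the boundary. On the ball of radius $(n(1+K_n))^{-1/2}$ about $\gamma_n$, the function $L_n$ is at least its tangent plane at $\gamma_n$ minus $1/2$. The linear term averages to zero over the ball, so Jensen's inequality gives
$$e^{L_n(\gamma_n)}\le Cn^{d/2}(1+K_n)^{d/2}\int_{B_n}e^{L_n}\,d\gamma.$$

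Otherwise all of $B_n$ lies within $2n^{-1/2}$ of the boundary. Then (1), applied to $e^{L_n/s}$, gives
$$e^{L_n(\gamma_n)}\le Cn^{d/2}\int_{B_n}\big(1+n^{-s/2}|\nabla L_n|^s\big)e^{L_n}\,d\gamma.$$

In either case, average over the prior of $z$, divide by $P(D_n)$, and use the lower bound on $P(\gamma)$. This proves (11).

By Hölder's inequality $EW_n\le Cn^{-(1-s/p)/2}$, so $\sum_kEW_{2^k}<\infty$. Combining (10) and (11), and summing over $r=1,2,4,\dots$, we obtain

$$\sum_nn^{-d/2}E\Delta_n^2\le C+C\sum_r\frac1r\sum_kE[W;\,V_{k,r},\,\gamma^\circ\in B_{2^k}].\tag{12}$$

*Step 3: a peak that has found the truth seldom falls back.* Let $V'_{k,r}$ be the event that $R_n<2r$ for some $n\ge2^k$. For fixed $r$, the events $V_{k,r}\setminus V'_{k,r}$ are disjoint. Together they contribute at most $EW$ to the inner sum in (12).

On $V'_{k,r}$, consider the first $n\ge2^k$ with $R_n<2r$. The set $B_{2^k}$ is determined by $D_n$, and $M_n<2r$ everywhere. So the posterior probability of that set is at most $Cr2^{-kd/2}$. Summing over the possible values of $n$ gives
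$$P(V'_{k,r},\ \gamma^\circ\in B_{2^k})\le Cr\,2^{-kd/2}.$$

Since $EW^{p/d}<\infty$, Hölder's inequality bounds the contribution of this event by $C(r2^{-kd/2})^{1-d/p}$. The inner sum in (12) is therefore at most $Cr^{1-d/p}$. Since $\sum_rr^{-d/p}$ converges over powers of two, the series in (i) is finite. The almost sure statement follows from Kronecker's lemma. QED.

In particular, under B with $d\le2$, almost surely $\Delta_n\to0$ along a set of sample sizes of density one.

## 6 Variations on the guarantee

The exceptional sample sizes can be removed in one important case. Say that a model has *gaussian noise* if $X_i=F(\gamma^\circ,z)+\text{(independent white noise)}$, where $z$ is independent of $\gamma^\circ$ and $F$ takes values in $\ell^2$. The law of $z$ is arbitrary.

**Theorem 4:** Consider models with gaussian noise in which $F$ is $C^1$ in $\gamma$ and $\sup_\gamma E_z(|F|^4+|\nabla F|^4)<\infty$.

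(i) If $d=1$, then $E\Delta_{n,r}\to0$ for every $r>0$. Hence $E\Delta_n\to0$.

(ii) If $d=2$, then for each $0<\epsilon<1$ there is such a model in which, with probability at least $1-\epsilon$, $\Delta_{2^i}\ge1-\epsilon$ for all large $i$.

**Proof:** For (ii), apply Lemma 1(i) with $\theta=0$ and $w_0=1-\epsilon$. Take $v_m$ proportional to $m^{-2}$, plus an extra $i^{-2}$ when $m=2^i$ with $i\ge1$. Then $\mu_{2^i}\ge c2^{i/2}/i^2$.

For (i), the gradient bound in B holds with $p=2$, so A and (8) hold. The statistic $y=n^{-1/2}\sum X_i$ is sufficient. It equals $tF+\xi$, where $t=\sqrt n$ and $\xi$ is white noise. We let $t\ge1$ vary continuously.

Given $(\gamma,z)$, the density of $y$ relative to white noise is $\psi=\exp(t\langle F,y\rangle-t^2|F|^2/2)$. Put
$$g=E_z\psi,\qquad\bar g=\int g\,P(\gamma)\,d\gamma,\qquad\tilde g=g+r\bar g.$$
With integrals taken over both $\gamma$ and the white noise law of $y$, we have $J_n=J(\sqrt n)$ and $I_n=I(\sqrt n)$, where
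$$J(t)=r^{-1/2}\int\sqrt{\bar g\tilde g},\qquad I(t)=\int g_\gamma^2/\tilde g.$$
Here and below, subscripts $t$ and $\gamma$ denote derivatives. Writing $F'$ for $F_\gamma$, we compute

$$\frac{\psi_t}\psi=\langle F,\xi\rangle,\qquad\frac{\psi_{tt}}\psi=\langle F,\xi\rangle^2-|F|^2,\qquad\frac{\psi_\gamma}\psi=t\langle F',\xi\rangle,$$
$$\frac{\psi_{t\gamma}}\psi=t\langle F',\xi\rangle\langle F,\xi\rangle+\langle F',\xi\rangle-t\langle F,F'\rangle.$$

These derivatives are integrable, so by Fubini's theorem they pass through the averages. Jensen's inequality and $\tilde g\ge g$ then give

$$\int\frac{a_t^4}{a^3}+\int\frac{a_{tt}^2}{a}\le C\ \ \text{ for }a=\bar g,\tilde g,\qquad\int\frac{g_\gamma^4}{\tilde g^3}\le Ct^4,\qquad\int\frac{g_{t\gamma}^2}{\tilde g}\le Ct^2,$$

where $C$ may depend on $r$. Now

$$J''=r^{-1/2}\int\sqrt{\bar g\tilde g}\,\Big[\frac12\Big(\frac{\bar g_{tt}}{\bar g}+\frac{\tilde g_{tt}}{\tilde g}\Big)-\frac14\Big(\frac{\bar g_t}{\bar g}-\frac{\tilde g_t}{\tilde g}\Big)^2\Big],\qquad I'=\int\Big[\frac{2g_\gamma g_{t\gamma}}{\tilde g}-\frac{g_\gamma^2\,\tilde g_t}{\tilde g^2}\Big].$$

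By the Cauchy–Schwarz inequality these integrals converge absolutely, with $|J''|\le C$ and $|I'|\le Ct^2$. The second bound gives $I_{n+1}-I_n\le C\sqrt n$.

The first bound implies $J'(t)\to0$. Otherwise $J'$ would keep one sign, and stay bounded away from zero, on arbitrarily distant intervals of a fixed length. That would contradict the convergence of $J(\sqrt n)$. Hence $J_n-J_{n+1}=o(n^{-1/2})$.

Taking $\rho=\eta/\sqrt n$ in (8) now gives $\limsup E\Delta_{n,r}^2\le C\eta$ for every $0<\eta\le1$. QED.

So these gaussian noise models show three regimes. With one hyperparameter the expected error tends to zero. With two it does so outside a set of sample sizes of density zero. With three or more it can stay near one.

Two further variations follow from the proof of Theorem 2.

First, that proof used only the fact that $M_n$ is a likelihood ratio relative to the law generating the data. We may take this law to be $P(\cdot\mid\gamma_0)$ for any fixed $\gamma_0$, and measure errors from its predictions. Thus in any family of processes satisfying A with $d\le2$, the expected error of maximum likelihood prediction, averaged over sample sizes, tends to zero at every parameter value.

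Second, we may predict the next $m$ observations jointly. Then (8) holds with $n+m$ in place of $n+1$. For $m\le N$, the mean $p$-th power of the error, averaged over $n<N$, is at most $CK^{d/2}mN^{d/2-1}/r$. For a peak of height $r\asymp N^{d/2}$ this bound is of order $m/N$. It stops being informative when the new data set is as large as the old one, which is consistent with the distinction in [15] between low- and high-dimensional quantities.

None of our positive results says that the evidence procedure recovers the full posterior over $f$. Nor does Theorem 1 say that three hyperparameters cause trouble in any particular model in common use, since its prior on the source's position is deliberately heavy-tailed. It shows that for $d\ge3$ a justification of the procedure needs more than smoothness and a concentrating evidence.
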